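\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{On Conspiracies and Competition in the Gale-Shapley Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a uniformly random market with $n$ men and $n+d$ women, even a surplus of
$d=1$ leaves the women with poor matches, and leaves an individual woman
little to gain by lying \cite{AKL}. Gonczarowski and Friedgut \cite{GF} asked
what a set of women can achieve when it knows only the distribution of the
preferences, and what happens when several such sets act at once.

We study conspiracies that agree in advance on how many men each member will
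list. The men are honest, a woman pays the rank of her husband, or $\lambda n$
if she stays single, and $1\le d\le n^{1-\eps}$. For $\lambda>3/2$ we find a
sharp threshold at conspiracy size $\lambda d\ln(n/d)$. Below it, honesty is an
exact equilibrium. Above it, one conspiracy of size $s$ brings the expected
average rank of all the matched women down to at most $(1+o(1))\lambda dn/s$,
plus a polylogarithmic term, in every equilibrium.

When the surplus is instead geometric with mean $d\ge n^\eps$, and the
conspiracies have a common size $s\le n^{1-\eps}$ above the threshold, every
symmetric equilibrium attains this bound. The average rank then stays random in
the limit, and its law is that of a war of attrition.
\end{abstract}

\section{Background}

\subsection{The Gale-Shapley Algorithm}

We begin by fixing a sequential form of the algorithm of \cite{GS}. There are
$n$ men and $N$ women, each with a strict order of preference over the other
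side. Rank $1$ is the best. The men submit their complete true lists, while a
woman may leave some men off hers.

\begin{defn}
A woman uses length $k\in\{0,\dots,n\}$ if she lists her $k$ favorite men in
their true order. She is honest if $k=n$.
\end{defn}

A man is \emph{free} if no woman holds him, and \emph{exhausted} if he is free
and has proposed to every woman. At each step some free man who is not exhausted
proposes to the best woman he has not yet tried. She holds the best listed man
who has proposed to her, and rejects the others. The run ends when no step is
possible. The order of the steps affects neither the set of proposals nor the
resulting matching \cite{MW}.

Given lengths for all the women and a set $T$ of women, we may also run the
algorithm in \emph{two phases}. In the first, the members of $T$ behave as if
they were honest. Once it ends they reject any unlisted men they hold, and the
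run continues with the given lengths. A man is still rejected only if he is
unlisted or a better listed man has proposed, so the argument of \cite{GS} shows
that the outcome is unchanged. The women outside $T$ only receive additional
proposals in the second phase. This gives a familiar form of sisterhood:

\begin{thm}[\cite{GSo}]\label{monotone}
If some women decrease their lengths, then no other woman gets a worse match.
\end{thm}

\subsection{Previous Results}

Gonczarowski and Friedgut \cite{GF} proved that a joint lie of women that harms
no liar harms no woman, helps no man, and leaves the same people single. They
ended by asking how much lies are worth under random preferences, whether sets
of players can profit from statistical knowledge alone, and what happens if
several sets try to do so simultaneously.

For balanced uniformly random markets, it is known that one fully informed liar
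changes the ranks of everyone \cite{Ku1,Ku2}, and that about $\frac12\ln n$
well-chosen liars can force the women-optimal stable matching \cite{NNV}. A
woman with symmetric beliefs can do no better than to choose a length \cite{RR}.
Coles and Shorrer \cite{CS} showed that her best length against honest women is
$o(n)$, and that equilibria in lengths exist.

A surplus of women changes the picture. Ashlagi, Kanoria and Leshno \cite{AKL}
showed that the stable matching is then essentially unique, and that honesty is
an approximate Bayes-Nash equilibrium. With a surplus of $d=o(n)$, the average
rank of the matched women is about $n/\ln(n/d)$ (see also \cite{Pi}). The
incentives of one uninformed woman in such markets are studied in \cite{CGS},
and approximate honesty in other large markets in \cite{IM,KP}. Firms that
control a positive fraction of a continuum market can gain by withholding
capacity \cite{Az}.

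We will be concerned with exact equilibria. Approximate ones do not determine
the ranks. For example, when $d=1$, the profile in which every woman lists
$\lfloor\ln^{12}n\rfloor$ men costs each woman $O(\ln^{12}n)$ in expectation
(Lemma \ref{security}). No woman can gain more than this by deviating, although
the outcome is nothing like the honest one.

Our proofs use the method of deferred decisions \cite{Wi,KMP}, together with a
time change in the manner of \cite{Kur}. Two ideas in section \ref{unknown}
come from economics: uncertainty about demand can remove a multiplicity of
equilibria \cite{KM}, and waiting for someone else to supply a public good is a
war of attrition \cite{BN}.

\section{A Known Surplus of Women}

\subsection{The Theorem}

Fix $\lambda>1$ and $0<\eps<1$, and put $\Lambda=\lambda n$. All orders of
preference are independent and uniformly random. The \emph{cost} of a woman is
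the rank of her husband, or $\Lambda$ if she is single. Let $R$ be the average
cost of the matched women (zero if there are none).

\begin{defn}
The women are partitioned into conspiracies, possibly of size one. Before the
preferences are drawn, each conspiracy chooses lengths for its members. It may
randomize, independently of the other conspiracies. Its cost is the expected sum
of the costs of its members. An equilibrium is a Nash equilibrium of this finite
game.
\end{defn}

The members can draw lots for their roles, so they all share the aim of
minimizing this sum. We assume that they keep to the agreement, and that they do
not pool their realized preferences. Given $d$, write
\[
\ell=\ln(n/d),\qquad s^*=\lambda d\ell .
\]

\begin{thm}\label{known}
Let $N=n+d$, where $1\le d\le n^{1-\eps}$, and let $n$ be large.
\begin{enumerate}[(a)]
\item If $\lambda\ge1+\frac1{2d}+\eps$ and every conspiracy has at most
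$(1-\eps)s^*$ members, then honesty is a strict equilibrium.
\item If some conspiracy has $s\ge(1+\eps)s^*$ members, then honesty is not an
equilibrium, and in every equilibrium
\[
\E R\le(1+o(1))\frac{\lambda dn}{s}+O(\ln^{12}n).
\]
\end{enumerate}
\end{thm}

Our equilibria remain equilibria if conspiracies may also reorder and skip
ranks. This follows from the argument of Roth and Rothblum \cite{RR}:

\begin{lemma}
Suppose that each woman lists her choices number $r_1,\dots,r_k$, in this order,
for some sequence of her own that is independent of the preferences. Replacing
one woman's sequence by $1,\dots,k$ increases nobody's expected cost.
\end{lemma}

\begin{proof}
Given the sequences, the submitted lists are independent and uniform. So the
probability $p_j$ that a given woman marries the man in place $j$ of her
submitted list depends only on the lengths. If she marries the man in place
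$j+1$, then the man in place $j$ never proposed to her, and exchanging the two
does not alter the run. Hence $p_j\ge p_{j+1}$, and $\sum_jp_jr_j$ is minimized
by $r_j=j$.
\end{proof}

\subsection{When a Sacrifice Pays}

Let us first explain the threshold informally. An honest conspiracy of size $s$
pays about $sn/\ell$. If its members submit very short lists, then about $d$ of
them stay single and the rest marry very well, for a total of about $\Lambda d$.
The two amounts agree at $s=s^*$. When $d=1$, a little over $\lambda\ln n$ women
thus suffice. This lie harms some of the liars, so it is outside the hypothesis
of \cite{GF}, but its benefit still reaches the other women. The content of
part (a) is that below the threshold every other choice of lengths loses,
including those that matter only on very rare events.

\subsection{The Algorithm as an Auction}

Let $L=\ln n$ and $K=L^9$, and note that $\ell\ge\eps L$. A quantity is
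\emph{negligible} if it is $n^{-\omega(1)}$, uniformly in the lengths and sets of
women involved. An event holds \emph{with overwhelming probability} (w.o.p.) if
its failure probability is negligible. Costs are polynomially bounded, so such
failures contribute negligibly to their expectations. The letter $\kappa$ stands
for a positive constant, which may depend on any parameter that has been fixed.

For use in section \ref{unknown}, we work in a slightly wider setting. Let
$n\le N\le2n$, and suppose that only $N-D$ of the $n$ men take part, where
$0\le D\le dL^2$. Ranks still refer to all $n$ men. In Theorem \ref{known} we
have $D=d$. Fix arbitrary lengths $k_w$.

Give each woman $w$ an \emph{alarm} $\xi_{w,r}$ for each rank $r$. The alarms
are independent exponential variables with mean $n$. Let $c_w(t)$ be the least
$r$ with $\xi_{w,r}\le t$, or $\Lambda$ if there is none.

\begin{defn}
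The bid of $w$ is $B_w=n/\min_{r\le k_w}\xi_{w,r}$, or $0$ if $k_w=0$. The price
$P$ is the $(D+1)$-st lowest bid. We write $S(p)=\{w:B_w<p\}$ and
$\bar P=\min(P,2n/\ell)$.
\end{defn}

The bids are independent, and $\Pr(B_w<p)=e^{-k_w/p}$. We will show that, up to
small errors, the $D$ lowest bidders stay single and the average rank is $P$.

We run the algorithm in continuous time. The \emph{active} man is one who has
made the fewest proposals among the free men who are not exhausted. Let $A_w$ be
the number of proposals $w$ has received. She carries a \emph{watch} $\theta_w$,
initially at $0$. It stands still if the active man has already proposed to her,
and otherwise runs at speed $n/(n-A_w)$. When it reaches $\xi_{w,r}$, the active
man proposes to her and turns out to have rank $r$.

By memorylessness, each woman whom the active man has not tried receives his
proposal at rate $1$, and his rank is uniform among her unused ranks. So this is
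the algorithm on uniformly random preferences. The best rank offered to $w$ so
far is $c_w(\theta_w)$, and she lacks a listed proposer exactly when
$B_w<n/\theta_w$.

\begin{lemma}\label{watches}
Consider an ordinary run, or a two-phase run with $|T|\le n/10$. W.o.p., at
every time $t\in[1,n/L^8]$ of the run, no man is exhausted, and every woman has
$A_w\le2L^2t$ and $|n/\theta_w-n/t|\le L^7$.
\end{lemma}

\begin{proof}
Fix an integer horizon $1\le t\le\lceil n/L^8\rceil$, and consider the run up to
time $t$. W.o.p.\ every woman has at most $L^2t$ alarms below $2t$. Her watch
then has speed at most $1+2L^2t/n$ and stays below $2t$, and $A_w\le L^2t$.

We claim that w.o.p.\ each man makes at most $L^2t$ proposals. Let
$h=\lceil n/(8t)\rceil$. With probability at least $3/4$, a given woman has no
alarm of rank at most $h$ below $2t$.

Suppose first that at least $n/3$ women outside $T$ have $k_w<h$. W.o.p.\ at
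least $n/5$ of them hold nobody throughout, so at least $n/5-D\ge n/10$ men are
always free. W.o.p.\ there are at most $4nt$ proposals in all. Hence the active
man has always made at most $40t$ proposals, and the claim follows.

Otherwise at least $n/2$ women outside $T$ have $k_w\ge h$. Call such a woman
open until she receives a proposal of rank at most $h$. Stop the run if fewer
than $n/3$ women are open or some watch reaches $2t$; w.o.p.\ this does not
happen. Consider a man who has made at most $n/10$ proposals. His next one goes
to an open woman and has rank at most $h$ with probability at least
\[
\frac{n/3-n/10}{2n}\cdot\frac hn\ge\frac1{70t}.
\]
She then holds him. With conditional probability at least $3/4$ she has no other
alarm of rank at most $h$ below $2t$, and then he does not propose again. So
each of his proposals is his last with conditional probability at least
$1/(100t)$, which proves the claim. In particular, nobody is exhausted.

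Proposals therefore occur at rate at least $n/2$, and w.o.p.\ each waiting time
is at most $L^2/n$. The watch of $w$ stands still only while one of her at most
$L^2t$ proposers is active, and this takes total time $O(L^6t^2/n)$. Applying
these bounds with horizon $\lceil t\rceil$, we get
$\theta_w=t+O(L^6t^2/n)$ at every real time $t$ in the stated range.
\end{proof}

\begin{lemma}\label{auction}
Let a run as above end at time $t_e$, with watches $\theta_w$ and with set $U$ of
single women. Fix $\eta>0$. W.o.p.:
\begin{enumerate}[(a)]
\item $P\le(1+\eta)n/\ell$.
\item $n/t_e$ and all the numbers $n/\theta_w$ are within $K$ of $P$. In
particular, $S(P-K)\subseteq U\subseteq S(P+K)$.
\item $|U|\ge D$, with equality if $P>K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of women with no alarm below $\ell/(1+\eta)$ is binomial with mean at
least $dn^{\kappa}$, so w.o.p.\ it exceeds $D$. This gives (a). It also gives
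$t_e>1$, since no watch exceeds $2$ before time $1$.

Suppose that $t_e\le n/L^8$. Nobody is exhausted, so $|U|=D$, and $t_e$ is the
first moment at which only $D$ women have $B_w<n/\theta_w$. Hence
$\min_wn/\theta_w\le P\le\max_wn/\theta_w$, and Lemma \ref{watches} gives (b).

If $t_e>n/L^8$, then at time $n/L^8$ more than $D$ women have
$B_w<n/\theta_w\le2L^8$. So $P$, $n/t_e$ and the final values of $n/\theta_w$
all lie in $[0,2L^8]$. The inequality $|U|\ge D$ always holds.
\end{proof}

We also need the speed at which a woman's best offer improves. Put
$g(r)=r^2/(2n)$ for $r\le n$, and $g(\Lambda)=\Lambda$. A woman receives
proposals at rate at most $1$. If her best offer is $r\le n$, a proposal lowers
it by $r(r-1)/(2(n-A_w))$ on average, which is at most $n/2$. In all cases,
\begin{equation}\label{drift}
c_w(\theta_w)\text{ decreases at expected rate at most }
\frac n{n-A_w}\,g(c_w(\theta_w)).
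\end{equation}

\begin{lemma}\label{sums}
Fix a set $T$ of women. W.o.p., for all $t\in[\ell/3,n/L^2]$, every woman has
$c_w(t)=O(L^2n/t)$, and
\begin{align*}
\sum_{w\in T}c_w(t)&=\bigl((1+O(L^{-2}))|T|+O(L^9)\bigr)\,n/t,\\
\sum_{w\in T}g(c_w(t))&\le\bigl((1+O(L^{-2}))|T|+O(L^9)\bigr)\,n/t^2 .
\end{align*}
\end{lemma}

\begin{proof}
We have $\Pr(c_w(t)>r)=e^{-rt/n}$ for $r=0,\dots,n$. So
$\E c_w(t)=(1+O(L^{-2}))n/t$ and $\E g(c_w(t))\le(1+O(L^{-2}))n/t^2$, and w.o.p.\
these variables are $O(L^2n/t)$ and $O(L^4n/t^2)$ respectively. Cap them at
these values and apply the Chernoff bound at the points of a geometric grid with
ratio $1+L^{-2}$. Monotonicity in $t$ covers the remaining points.
\end{proof}

\begin{cor}\label{ranks}
W.o.p.\ the following hold at the end of the run. If $P\ge L^{10}$, then
$R=(1+o(1))P$ and the men's average rank is $(1+o(1))n/P$. Otherwise
$R=O(L^{12})$. For a fixed set $T$ of at least $L^{11}$ women,
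\[
\sum_{w\in T}c_w(\theta_w)=(1+O(L^{-2}))|T|P+O(|T|K).
\]
\end{cor}

\begin{proof}
The last two claims combine Lemmas \ref{auction} and \ref{sums}. If
$P\ge L^{10}$, then there are $D$ single women, and they contribute
$O(DL^2P)=o(NP)$ to $\sum_wc_w(\theta_w)$. This gives the estimate of $R$. The
sum of the men's ranks is the number of alarms that have rung, which is
$(1+o(1))Nn/P$ by Lemma \ref{auction}(b) and the Chernoff bound.
\end{proof}

\subsection{Proof of the Theorem}

\begin{lemma}\label{security}
If all $s$ members of a conspiracy use length $\lfloor L^{12}\rfloor$, then its
cost is at most $\Lambda D+sL^{12}+1$, whatever the other lengths are.
\end{lemma}

\begin{proof}
By Theorem \ref{monotone} we may assume that the other women are honest. W.o.p.\
every bid exceeds $K$, so exactly $D$ women are single. Every matched member pays
at most $L^{12}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}(b)]
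Let $T$ be the large conspiracy, and fix $\eta>0$. The variables $c_w(t)$ are
nonnegative, with second moment $O((n/t)^2)$. Apply the lower tail bound for sums
of such variables on a grid with ratio $1+\eta$. With probability
$1-O(Le^{-\kappa s})$ we get $\sum_{w\in T}c_w(t)\ge(1-3\eta)sn/t$ for all
$t\in[\ell/3,n/L^2]$. Each woman pays at least $c_w(\theta_w)$, so by Lemma
\ref{auction} the cost of $T$ is at least
\[
(1-3\eta)\,s\,\bigl(\E\bar P-O(K)-O(ne^{-\kappa s})\bigr).
\]
In equilibrium this is at most $\Lambda d+sL^{12}+1$. Since $s\to\infty$ and
$\eta$ is arbitrary, $\E\bar P\le(1+o(1))\Lambda d/s+O(L^{12})$. Corollary
\ref{ranks} transfers the bound to $\E R$.

If all women are honest, the expected number with no alarm below $(1+\eta)\ell$
is $o(d)$. So $P\ge n/((1+\eta)\ell)$ with probability $1-o(1)$, and
$\E R\ge(1-o(1))n/\ell$. This violates the bound just proved.
\end{proof}

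We turn to part (a). Let $T$ have $s\le(1-\eps)s^*$ members, whose lengths are
not all $n$, and let the other women be honest. Run the algorithm in two phases.
Let $r_w$ be the cost of $w$ after the first phase, and let $\Delta$ be the
increase in the total cost of $T$ during the second. We have to show that
$\E\Delta>0$. Put $\delta=\eps^2/(500\lambda)$.

\begin{defn}
A member $w$ of $T$ objects if $k_w<r_w\le n$, and is unlucky if $r_w>\delta n$.
The first phase is typical for a member $v$ if at most $\delta d$ other members
are unlucky, and
\[
\sum_{w\in T\setminus\{v\}}\min(r_w,\delta n)\le(1-\eps/2)\Lambda d.
\]
\end{defn}

Let $\mathcal O$ be the event that some member objects. Outside it, $\Delta=0$.
Let $\mathcal G$ be the event that $\mathcal O$ holds and the first phase is
typical for every objector.

\begin{lemma}\label{typical}
We have $\Pr(\mathcal O)\ge n^{-4}$, and
$\Pr(\mathcal G^c\mid\mathcal O)=O(sL^2e^{-\kappa d\ell})$ up to a negligible
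term.
\end{lemma}

\begin{proof}
Fix $v\in T$, and put $t_0=(1-\eps/4)\ell$. Let $\mathcal B_v$ be the event that
typicality for $v$ fails when every $r_w$ is replaced by $c_w(t_0)$. This event
is independent of the alarms of $v$.

Each $\min(c_w(t_0),\delta n)$ is stochastically at most $1$ plus an exponential
variable of mean $n/t_0$, and $\lfloor(1-\eps)s^*\rfloor$ such variables have
total mean at most $(1-3\eps/4+o(1))\Lambda d$. The number of members with
$c_w(t_0)>\delta n$ is binomial with mean at most $de^{-\delta\ell/2}$. Chernoff
bounds thus give $\Pr(\mathcal B_v)\le2e^{-\kappa_0d\ell}$ for a constant
$\kappa_0>0$.

Let $\gamma=\min(\eps,\kappa_0)/4$ and $t_\pm=(1\pm\gamma)\ell$. W.o.p.\ every
woman has an alarm below $L^2$, so by Lemma \ref{auction} all watches are w.o.p.\
in $[t_-,2L^2]$ when the first phase ends. For $r\le n$, up to a negligible term,
\[
\Pr(r_v=r,\ \text{the phase is not typical for }v)
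\le\frac{2L^2}n\,e^{-(r-1)t_-/n}\,\Pr(\mathcal B_v).
\]
On the other hand, suppose that $\xi_{v,r}\le t_-$, that all better alarms of $v$
exceed $t_+$, and that at most $d$ other women have no alarm below
$(1+\gamma/2)\ell$. These three events are independent, and the last has
probability $1-o(1)$. Together they give $\theta_v\in[t_-,t_+]$, and hence
$r_v=r$, outside a negligible event. So
\[
\Pr(r_v=r)\ge\frac1n\,e^{-(r-1)t_+/n}\ge n^{-4}.
\]
The ratio of the two bounds is $O(L^2e^{2\gamma\ell-\kappa_0d\ell})
=O(L^2e^{-\kappa_0d\ell/2})$. Sum over $k_v<r\le n$, and then over $v$.
\end{proof}

\begin{lemma}\label{loses}
Up to a negligible term,
$\E[\Delta;\mathcal G]\ge\kappa(n/\ell)\Pr(\mathcal G)$.
\end{lemma}

\begin{proof}
Condition on a first phase in $\mathcal G$. Consider the women outside $T$ whom
it leaves single. During the second phase, let $Y$ be the number of them who have
received a proposal, and let $u$ be the number who have not. Then $Y$ increases
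at rate $u$. Let $\Gamma$ be the decrease of $\sum_{w\in T}c_w(\theta_w)$ since
the second phase began, and let $\Sigma$ be the sum of $r_w$ over the members
matched in the first phase.

At least $d$ women end up single, so the number of single members of $T$ grows by
at least $Y$. A newly single member pays at least $\Lambda-n$ more than her best
offer. At the end of the run, therefore,
\begin{equation}\label{two}
\Delta\ge(\Lambda-n)Y-\Gamma\qquad\text{and}\qquad\Delta\ge\Lambda Y-\Sigma.
\end{equation}
W.o.p.\ the second phase spends time at most $L^2$ with $u>0$. By Lemma
\ref{watches} we may therefore assume that $A_w\le n/2$ during this time, at a
negligible cost in expectation. By \eqref{drift}, a member who is not unlucky
then contributes at most $\delta r_w$ to the drift of $\Gamma$.

By typicality, one of two cases holds. (The first always holds if
$\delta d\ge1$.)

\emph{Case 1: at most $2\delta d$ members are unlucky.} Then
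$\Sigma\le(1-\eps/3)\Lambda d$, the drift of $\Gamma$ is at most
$3\delta\Lambda d$, and initially $u\ge(1-2\delta)d$. Let $\zeta$ be the first
time at which the run ends or $u<\eps d/12$. If $u(\zeta)<\eps d/12$, then
$Y\ge(1-\eps/6)d$, and the second bound in \eqref{two} gives
$\Delta\ge\eps\Lambda d/6$. Otherwise the run ends at $\zeta$, and the first
bound applies. Either way,
\[
\Delta\ge\frac{\eps n}6\,Y(\zeta)-\Gamma(\zeta).
\]
Before $\zeta$, the process $\eps nY/6-\Gamma$ has drift at least
$\eps^2nd/72-3\delta\Lambda d\ge\kappa nd$.

\emph{Case 2: there is one objector, and no other member is unlucky.} There is
then one free man, and $u=d$ until the run ends. Let $\zeta$ be its end. The
process $(\Lambda-n)Y-\Gamma$ has drift at least
$(\Lambda-n)d-n/2-\delta\Lambda d\ge\kappa nd$, by the assumption on $\lambda$.

In both cases, $\zeta$ cannot occur before some member of $T$ or some single
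woman receives a proposal. This takes expected time at least
$1/(s+d)\ge\kappa/(d\ell)$. The lemma follows by optional stopping.
\end{proof}

We can now complete the proof of Theorem \ref{known}(a). We always have
$\Delta\ge-s\Lambda$, so Lemmas \ref{typical} and \ref{loses} give
\[
\E[\Delta\mid\mathcal O]\ge\kappa n/\ell-O(ns^2L^2e^{-\kappa d\ell})-o(1).
\]
This is positive for large $n$, because $s$ and $L$ are both $O(d\ell)$.
\qed

\section{An Unknown Surplus of Women}\label{unknown}

\subsection{The Theorem}

Above the threshold, each conspiracy would like another one to make the
sacrifice. We now determine how this conflict is resolved when the surplus is
uncertain and memoryless.

Let $N=n$. After the lists are submitted, a uniformly random set of $D$ men
withdraws, independently of everything else, where
\[
\Pr(D\ge j)=q^j\quad(0\le j\le n),\qquad q=\frac d{d+1}.
\]
For $d\le n^{1-\eps}$, the mean of $D$ is $d$ up to a negligible term, and
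w.o.p.\ $D\le dL^2$. So the results from Lemma \ref{watches} to Lemma
\ref{security} apply, conditionally on $D$ and on the lengths. (If $D=n$, put
$P=\infty$.)

If the conspiracies have equal sizes, an equilibrium is \emph{symmetric} when
they all use the same mixed strategy. Such an equilibrium exists, as in any
finite symmetric game \cite{Na}.

\begin{thm}\label{attrition}
In this model, let $n^\eps\le d\le n^{1-\eps}$ and $n\to\infty$.
\begin{enumerate}[(a)]
\item If every conspiracy has at most $(1-\eps)s^*$ members, then along every
sequence of equilibria $R\ell/n\to1$ in probability, as under honesty.
\item Suppose that all conspiracies have size $s\le n^{1-\eps}$, and that
$s/s^*\to\sigma\in(1,\infty]$. Along every sequence of symmetric equilibria,
$\E R=(1+o(1))\lambda dn/s$, and in distribution
\[
\frac{sR}{\lambda dn}\ \longrightarrow\
\begin{cases}Z&\text{if }Z<\sigma-1,\\ \sigma&\text{otherwise,}\end{cases}
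\]
where $Z$ is exponential with mean $1$.
\end{enumerate}
\end{thm}

Thus in part (b) the honest ranks survive with limiting probability
$e^{1-\sigma}$. Moreover, to first order a conspiracy pays as much as it would
have paid by making the whole sacrifice itself.

\subsection{Two Deviations}

In case (a), put $s=(1-\eps)s^*$ and $\sigma=1-\eps$. In both cases
$s/d\to\infty$. We measure prices in units of $\pi=\Lambda d/s$, which is at least
a fixed positive power of $n$. Let $\sigma_n=s/s^*$, so that $n/\ell=\sigma_n\pi$,
and let $X_n=\bar P/\pi\le2\sigma_n$. By Corollary \ref{ranks} it suffices to
study $X_n$.

For a conspiracy $T$ and $b>0$, let $f_T(b)=\E\,q^{|S(b\pi)\cap T|}$, where the
expectation includes the mixing of $T$. We have $P\ge p$ exactly when
$|S(p)|\le D$. Since the conspiracies are independent,
\[
F_n(b):=\Pr(P\ge b\pi)=\prod_Tf_T(b).
\]
Define also
\[
\nu_n=\sum_T(1-f_T),\qquad J_n=\sum_T(1-f_T)\prod_{T'\ne T}f_{T'} .
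\]
For independent events with probabilities $1-f_T$, the probability that none
occurs is $F_n$, and the probability that exactly one occurs is $J_n$. Hence
\begin{equation}\label{poisson}
J_n\le1-F_n,\qquad F_n\le e^{-\nu_n},\qquad J_n\le\nu_ne^{1-\nu_n}.
\end{equation}
By concavity, $1-q^y\ge y/(2s)$ for $0\le y\le s$, and so
\begin{equation}\label{size}
\E|S(b\pi)|\le2s\,\nu_n(b).
\end{equation}

In the first deviation, a conspiracy caps the price at about $b\pi$.

\begin{lemma}\label{volunteer}
In case (b), $\E X_n\le1+o(1)$. For fixed $\eta\in(0,1/2]$, uniformly in
$\eta\le b\le\sigma_n$,
\[
\E\bigl(X_n-(1+\eta)b\bigr)^+\le F_n((1-\eta)b)+O\bigl(L^{-2}+(d/s)^\eta\bigr).
\]
\end{lemma}

\begin{proof}
By Corollary \ref{ranks}, the equilibrium cost of a conspiracy $T$ is at least
$\Lambda d\,((1-O(L^{-2}))\E X_n-O(L^{-2}))$. Lemma \ref{security} now gives the
first claim.

By symmetry, $G_n:=\prod_{T'\ne T}f_{T'}$ equals $F_n^{1-s/n}$. Treating the cases
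$F_n\ge n^{-3}$ and $F_n<n^{-3}$ separately, we get
\begin{equation}\label{others}
G_n\le(1+L^{-2})F_n+n^{-2}.
\end{equation}
Let all members of $T$ switch to length $k=\lceil b\pi\ln(s/d)\rceil\le n$, and
mark the resulting quantities with primes. Put $p_\pm=(1\pm\eta)b\pi$. The
expected number of members who bid below $p$ is $se^{-k/p}$. For large $n$ it is
at least $2d(s/d)^{\eta/2}$ at $p=p_+$, and at most $d(d/s)^\eta$ at $p=p_-+2K$.

The first of these bounds gives $\Pr(P'\ge p_+)\le\exp(-(s/d)^{\eta/2})$. Since
$X_n'\le2\sigma_n\le s/d$,
\[
\E X_n'\le\int_0^{(1+\eta)b}G_n+O((d/s)^\eta).
\]
Next we count the single members, using Lemma \ref{auction}. If $P'<p_-+K$, they
all bid below $p_-+2K$. Otherwise exactly $D$ women are single, and they include
all of $S(p_-)\setminus T$. Since $\E(D-j)^+\le dq^j$, up to a negligible term
\[
\E|U'\cap T|\le d(d/s)^\eta+d\,G_n((1-\eta)b).
\]
By Corollary \ref{ranks} and \eqref{others}, the new cost of $T$, divided by
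$\Lambda d$, is at most
\[
\E\min(X_n,(1+\eta)b)+F_n((1-\eta)b)+O\bigl(L^{-2}+(d/s)^\eta\bigr).
\]
The new cost is at least the equilibrium cost, which proves the lemma.
\end{proof}

In the second deviation, a conspiracy becomes honest. Let
\[
Q=\sum_{w\in U}\bigl(\Lambda-c_w(\theta_w)\bigr)
\]
be the total amount that the single women lose by refusing their best offers.

\begin{lemma}\label{honest}
In both cases,
$\displaystyle\frac{\E Q}{\Lambda d}\le(1+o(1))\int_0^{2\sigma_n}J_n+o(1)$.
\end{lemma}

\begin{proof}
Fix $T$, and use the two-phase run. At the end of the first phase,
$\sum_{w\in T}c_w(\theta_w)$ is what $T$ would pay if it were honest. At the end
of the second, $T$ pays the new value of this sum plus its part of $Q$. In
equilibrium, then, the expectation of its part of $Q$ is at most $\E\Gamma_T$,
where $\Gamma_T$ is the decrease of the sum during the second phase.

Let $P_T\ge P$ be the price when $T$ is honest. By \eqref{drift} and Lemmas
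\ref{watches} and \ref{sums}, w.o.p.\ the sum decreases at expected rate at most
$((1+o(1))|T|+O(L^9))\,n/t^2$ at all times $t\le n/L^{10}$ of the second phase.
After that it can decrease by only $O(|T|L^{12})$. By Lemma \ref{auction}, the
integral of $n/t^2$ over the second phase is w.o.p.\ at most
$\bar P_T-\bar P+2K$. Summing over the conspiracies, we obtain
\[
\E Q\le(1+o(1))\,s\sum_T\E(\bar P_T-\bar P)+O(nL^{18}).
\]
Now $\Pr(P_T\ge b\pi)\le\prod_{T'\ne T}f_{T'}(b)$, so the sum on the right is at
most $\pi\int_0^{2\sigma_n}J_n$. Finally, $s\pi=\Lambda d$ and
$nL^{18}=o(\Lambda d)$.
\end{proof}

\subsection{Passing to the Limit}

The means of $X_n$ are bounded and the functions $\nu_n$ are nondecreasing. Thus
every subsequence has a further subsequence along which $X_n$ converges in
distribution to a finite $X$, and $\nu_n(b)$ converges in $[0,\infty]$ for every
$b>0$. It suffices to identify $X$ along such a subsequence. Let
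$F(b)=\Pr(X>b)$, and let
\[
\beta=\sup\{b>0:\lim\nu_n(b)<\infty\},
\]
with $\beta=0$ if the set is empty. By \eqref{poisson}, $F_n(b)$ and $J_n(b)$
tend to $0$ for $b>\beta$, so $X\le\beta$. Also $\beta\le\sigma$. Indeed, if
$\sigma<b<\infty$, then $\E|S(b\pi)|\ge ne^{-\ell\sigma_n/b}\ge dn^\kappa$ while
$s=O(d\ell)$, so $\nu_n(b)\to\infty$ by \eqref{size}.

Let $\alpha=\Pr(X=\beta)$ if $\beta<\sigma$, and $\alpha=0$ otherwise.

\begin{lemma}\label{loss}
$\displaystyle\liminf\frac{\E Q}{\Lambda d}\ge\Pr(X<\beta)+(1-1/\lambda)\,\alpha$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Choose a finite $b_1$ such that the event
$\mathcal E=\{P\le b_1\pi\}$ satisfies $\E[D;\mathcal E^c]\le\eta d$ for large
$n$. Since $\E D^2=O(d^2)$, the Cauchy-Schwarz inequality shows that any large
$b_1$ will do, and so will any $b_1>\beta$. If $\beta<\sigma$, we take
$b_1<\sigma$. On $\mathcal E$, outside a negligible event, all watches end above
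$t_1=n/(b_1\pi+K)$.

We first count the single women whose best offer is at most $\eta n$. (If
$\beta=0$, this count is not needed.) Fix $0<b<b'<\beta$, with $F$ continuous at
$b$, and let $V=S(b\pi+2K)$. By Lemma \ref{auction}, w.o.p.\ either
$S(b\pi)\subseteq U$ or $U\subseteq V$. Hence
$|U\cap V|\ge\min(D,|S(b\pi)|)$. The right side has mean $d(1-F_n(b))$, because
$\E\min(D,j)=d(1-q^j)$.

Put $t=n/(b\pi+2K)$ and $t'=n/(b'\pi)$. Both $t-t'$ and $t_1$ are at least
$\kappa s/d$. For a woman of length $k$ we therefore have
\[
\Pr\bigl(w\in V,\ c_w(t_1)>\eta n\bigr)
\le\exp\Bigl(-\frac{kt+(\lfloor\eta n\rfloor-k)^+t_1}{n}\Bigr)
\le e^{-\kappa s/d}\,e^{-kt'/n}.
\]
By \eqref{size}, the expected number of such women is at most
$2s\nu_n(b')e^{-\kappa s/d}=o(d)$. So the expected number of single women with
best offer at most $\eta n$ is at least $d(1-F(b)-\eta-o(1))$.

If $\beta<\sigma$, then $t_1\ge(1+\kappa)\ell$, and the expected number of women
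with no alarm below $t_1$ is $o(d)$. In this case the expected number of single
women with some offer is at least $d(1-\eta-o(1))$.

A single woman with some offer contributes at least $\Lambda-n$ to $Q$. If her
best offer is at most $\eta n$, she contributes at least $\Lambda-\eta n$. Let
$\eta\to0$ and $b\to\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{attrition}(a)]
By Lemmas \ref{honest} and \ref{loss}, \eqref{poisson} and bounded convergence,
\[
\Pr(X<\beta)+(1-1/\lambda)\alpha\le\int_0^\beta(1-F)\le\sigma\Pr(X<\beta).
\]
Since $\sigma<1$, both terms on the left vanish. Thus $X=\beta$ almost surely,
and $\beta=\sigma$. This means that $P\ell/n\to1$ in probability.
\end{proof}

\begin{lemma}\label{integral}
In case (b), $F>0$ on $[0,\beta)$, and
$\displaystyle\limsup\int_0^{2\sigma_n}J_n\le\int_0^\beta F\ln\frac1F$.
\end{lemma}

\begin{proof}
There are $m=n/s\to\infty$ conspiracies, each with $f_T=F_n^{1/m}$. At continuity
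points of $F$ we thus have $\nu_n\to\ln(1/F)$ and $J_n\to F\ln(1/F)$. This gives
the first claim. The second follows by bounded convergence if $\sigma<\infty$.

If $\sigma=\infty$, we must also bound the tail of the integral. Let
$I_n(b)=\E(X_n-b)^+$. Lemma \ref{volunteer} with $\eta=1/2$, Markov's inequality
and the monotonicity of $I_n$ give $I_n(b)=O(1/b+e_n)$ for $1\le b\le2\sigma_n$,
where $e_n=L^{-2}+(d/s)^{1/2}$. Note that $e_n\ln\sigma_n\to0$. By
\eqref{others} and the inequality $x\ln(1/x)\le x\ln(1/y)+y$ with $y=b^{-2}$,
\[
J_n(b)\le2G_n(b)\ln\frac1{G_n(b)}=O\bigl((F_n(b)+n^{-2})\ln b+b^{-2}\bigr).
\]
For fixed $B\ge2$, integration by parts gives
\[
\int_B^{2\sigma_n}F_n(b)\ln b\,db
=I_n(B)\ln B+\int_B^{2\sigma_n}\frac{I_n(b)}b\,db
=O\Bigl(\frac{\ln B}B\Bigr)+o(1).
\]
Hence $\limsup\int_B^{2\sigma_n}J_n$ tends to $0$ as $B\to\infty$.
\end{proof}

It remains to deduce Theorem \ref{attrition}(b). Let $I(b)=\int_b^\infty F$. Lemma
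\ref{volunteer} and Fatou's lemma give $I\le F$ at the continuity points of $F$ in
$(0,\beta)$, and so, by right-continuity, on all of $[0,\beta)$. On this interval
let $\nu=\ln(1/F)$, and let $d\nu$ be its Stieltjes measure, with $\nu(0-)=0$.
Lemmas \ref{honest}, \ref{loss} and \ref{integral}, followed by Fubini's theorem,
give
\begin{align*}
\Pr(X<\beta)+(1-1/\lambda)\alpha
&\le\int_0^\beta F(b)\nu(b)\,db=\int_{[0,\beta)}I\,d\nu\\
&\le\int_{[0,\beta)}F\,d\nu\le\Pr(X<\beta).
\end{align*}
The last inequality holds because $F\,d\nu=-dF$ away from the jumps of $F$, while
a jump from $x$ down to $y$ contributes $y\ln(x/y)<x-y$.

Equality must therefore hold throughout. It follows that $X$ has no atom, except
possibly at $\sigma$, and that $I=F$ on the support of $d\nu$.

The function $I/F$ is continuous on $[0,\beta)$ and is at most $1$. It equals $1$
on the support of $d\nu$, and it has slope $-1$ on every interval that misses the
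support. Hence no point of the support lies to the right of such an interval. The
support is thus an initial segment of $[0,\beta)$, with right end $b_0$, say
($b_0=0$ if it is empty). On $[0,b_0)$ the equation $I=F$ gives $F(b)=e^{-b}$.

If $b_0=\infty$, then $\sigma=\infty$ and $X$ is exponential. Otherwise the
remaining mass $e^{-b_0}$ is an atom at $\beta$, so $\beta=\sigma<\infty$. Here
$b_0>0$, since $\E X\le1<\sigma$. Letting $b$ increase to $b_0$ in $I(b)=F(b)$
gives $\sigma-b_0=1$. This identifies the law of $X$.

This law has mean $1$, so Fatou's lemma and Lemma \ref{volunteer} give
$\E X_n\to1$. Corollary \ref{ranks} transfers both conclusions to $R/\pi$.
\qed

\section{Summary and Open Problems}

In uniformly random markets with a surplus of $1\le d\le n^{1-\eps}$ women and
with $\lambda>3/2$, honesty withstands agreements on list lengths precisely up to
conspiracy size $(1+o(1))\lambda d\ln(n/d)$. A larger conspiracy improves the
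average rank of the whole side. When many compete, in the setting of Theorem
\ref{attrition}(b), each waits for the others until free riding brings no
advantage to first order.

It was also asked in \cite{GF} whether the men usually lose more than the women
gain. For the lies studied here, and measured in ranks, the opposite can happen.
In Theorem \ref{attrition}(b) with $\sigma=\infty$, Lemma \ref{auction} and
Corollary \ref{ranks} show that with probability $1-o(1)$ the number of couples
is the same as under honesty, the women's average rank falls by
$(1-o(1))n/\ell$, and the men's rises by only $o(n/\ell)$.

Several questions remain. For a known surplus above the threshold we have only an
upper bound on the equilibrium ranks, and below the threshold we have not ruled
out equilibria far from honesty. Our lower bound uses the geometric law of the
surplus, and it would be interesting to know for which other laws it holds.
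Finally, we have not treated correlated preferences, or conspiracies whose
members pool their preferences before they lie.

\end{document}
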